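\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Square-Root Law for the Worst-Case Convergence Time\\ of the Non-Uniform Directed Physarum Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Started at a feasible point, the directed Physarum dynamics $\dot x=q(x)-x$ solves a positive linear program to relative accuracy $\epsilon$ in time $O(\ell/\epsilon)$, where $\ell$ is a logarithmic measure of the imbalance of the starting point. Facca, Karrenbauer, Kolev, and Mehlhorn asked how the convergence time of the non-uniform dynamics $\dot x=D(q(x)-x)$ depends on the positive diagonal matrix $D$.

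We determine the worst case in continuous time. If the reactivities range over $[1,\kappa]$, the time after which the state remains $\epsilon$-optimal is $\Theta(\sqrt\kappa\,\ell/\epsilon)$ in the worst case, for all $\kappa$, $\ell$, and $1/\epsilon$ above an absolute constant. Thus speeding up some components can cost a factor $\sqrt\kappa$. The lower bound holds for a min-cost flow problem with six arcs and a feasible start. On larger linear programs, even the first $\epsilon$-optimal state appears this late, up to factors logarithmic in $\kappa/\epsilon$. In contrast, from a feasible start, a running average of $q$ is always feasible and is $\epsilon$-optimal after time $O(\ell/\epsilon)$, whatever the value of $\kappa$.
\end{abstract}

\section{Introduction}

The slime mold \emph{Physarum polycephalum} finds short paths through a maze~\cite{NYT}. The differential equations that model this behavior~\cite{TKN} have a directed variant that solves \emph{positive linear programs}~\cite{JZ,SV}, i.e., problems of the form
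\begin{equation}\label{LP}
\text{minimize } c^Tx \text{ subject to } Ax=b,\ x\ge0,
\end{equation}
with $c\in\R^m_{>0}$. We assume that $A\in\R^{n\times m}$ has full row rank, that $b\neq0$, and that the feasible set $F$ is non-empty. Let $\opt>0$ be the optimal value. For $x>0$, let
\[
q(x)=\argmin_f\Big\{\sum_i \frac{c_i}{x_i}f_i^2\ \Big|\ Af=b\Big\}.
\]
The \emph{non-uniform directed Physarum dynamics}~\cite{FKKM} is
\begin{equation}\label{dyn}
\dot x=D(q(x)-x),\qquad x(0)=x^0>0,
\end{equation}
where $D=\diag(d)$ and $d_i>0$ is the constant \emph{reactivity} of component $i$. We write $\kappa=\dmax/\dmin$. The dynamics is \emph{uniform} if $D$ is the identity.

We measure distances in the norm $\sum_ic_i|v_i|$ and call $x$ \emph{$\epsilon$-optimal} if
\[
\dist(x,F)\le\epsilon\cdot\opt\quad\text{and}\quad|c^Tx-\opt|\le\epsilon\cdot\opt .
\]
Any time bound has to depend on the starting point. For $\ell\ge1$, we call $x^0$ \emph{$\ell$-balanced} if
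\[
\min_ic_ix^0_i\ge e^{-\ell}\opt,\quad\text{and}\quad x^0\le\rho f^0\ \text{ for some $f^0\in F$ and $\rho>0$ with }\ \rho\,c^Tf^0\le e^{\ell}\opt .
\]
For feasible $x^0$, the second condition just says $c^Tx^0\le e^\ell\opt$. The following bound is known.

\begin{theorem}[consequence of {\cite[Theorem 1.1]{Bon}}]\label{uniform}
Let $x^0\in F$ be $\ell$-balanced and $0<\epsilon\le1$. The solution of the uniform dynamics stays in $F$ and is $\epsilon$-optimal for all $t\ge18\ell/\epsilon$.
\end{theorem}

Facca et al.~\cite[Section 7]{FKKM} report an experiment in which larger reactivities give faster convergence, and they leave open how the convergence time depends on $D$. One might expect that~\eqref{dyn} is at least about as fast as the uniform dynamics run at speed $\dmin$, so that Theorem~\ref{uniform} extends with the bound $O(\ell/(\epsilon\dmin))$. Our main result is that this is wrong by a factor of order exactly $\sqrt\kappa$.

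\begin{theorem}[\textbf{Late overshoot}]\label{lower}
There is an absolute constant $C$ with the following property. For all $\kappa,\ell,1/\epsilon\ge C$, there are a min-cost flow problem with four nodes and six arcs, reactivities with $\dmin=1$ and $\dmax=\kappa$, and an $\ell$-balanced $x^0\in F$ such that
\[
c^Tx(t)>(1+\epsilon)\opt\quad\text{and}\quad\dist(x(t),F)>\epsilon\cdot\opt\qquad\text{at some time } t\ge\frac{\sqrt\kappa\,\ell}{C\epsilon}.
\]
\end{theorem}

Theorem~\ref{lower} leaves the hope that one could stop the dynamics earlier, at a well-chosen moment. For general linear programs this gains at most logarithmic factors in the worst case.

\begin{theorem}[\textbf{Persistent infeasibility}]\label{persistent}
There is an absolute constant $C$ with the following property. For all $\kappa,1/\epsilon\ge C$, there are a positive linear program with at most $\sqrt\kappa/\epsilon$ variables, reactivities in $\{1,\kappa\}$, and a $5\ln(\kappa/\epsilon)$-balanced $x^0\in F$ such that
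\[
x(t)\text{ is not $\epsilon$-optimal at any time } t\le\frac{\sqrt\kappa}{100\,\epsilon\ln(\kappa/\epsilon)} .
\]
\end{theorem}

For fixed $\epsilon$, the uniform dynamics solves this instance in time $O(\ln\kappa)$, whereas the non-uniform dynamics needs time $\Omega(\sqrt\kappa/\ln\kappa)$. The next theorem shows that Theorem~\ref{lower} is tight in all three parameters, and that averaging removes the loss.

\begin{theorem}[\textbf{Upper bound}]\label{upper}
There is an absolute constant $C$ such that the following holds for every positive linear program, every $D$, every $\ell$-balanced $x^0$, and every $\epsilon\in(0,1]$.
\begin{enumerate}
\item $x(t)$ is $\epsilon$-optimal for all $t\ge C\sqrt\kappa\,\ell/(\epsilon\dmin)$.
\item Suppose $x^0\in F$, and define $\bar q$ by $\dot{\bar q}=\dmin(q-\bar q)$ and $\bar q(0)=x^0$. Then $\bar q(t)\in F$ for all $t$, and $\bar q(t)$ is $\epsilon$-optimal for all $t\ge C\ell/(\epsilon\dmin)$.
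\end{enumerate}
\end{theorem}

For the upper bound, we compare $x$ with a point $y$ on a weighted entropic central path. We use two relative entropies: that of $y$ with respect to $x$, weighted by $c_i/d_i$, and that of $x$ with respect to $y$, weighted by $c_i/d_i^2$. Together they confine component $i$ to a relative distance of about $\sqrt{d_i}\,\ell/t$ from $y$, when $\dmin=1$. In both examples, slow components steer the fast ones so that they use up essentially all of this freedom.

Section~\ref{background} covers earlier work, and Section~\ref{invariants} derives the invariants on which all proofs rest. Sections~\ref{lyapunov} and~\ref{together} prove Theorem~\ref{upper}. Sections~\ref{example} and~\ref{away} prove Theorems~\ref{lower} and~\ref{persistent}.

\section{Background and Related Work}\label{background}

Tero, Kobayashi, and Nakagaki~\cite{TKN} describe the mold as a network of tubes whose capacities adapt to an electrical flow by $\dot x=|q|-x$. Unequal reactivities go back to experiments under uneven illumination~\cite{NIU}. The resulting undirected dynamics was analyzed in~\cite{KKM}.

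The uniform directed dynamics was studied for transshipment in~\cite{IJNT} and for linear programs in~\cite{JZ,SV}. Straszak and Vishnoi~\cite{SV} proved exponential convergence at an instance-dependent rate. They also showed that feasible trajectories are paths of entropy-regularized optima; see~\cite{CSM} for such paths. Our comparison point $y$ is a weighted version of this idea. The bound closest to ours is Theorem~\ref{uniform}, due to Bonifaci~\cite{Bon}, whose proof uses a relative entropy as a potential. Upper and lower bounds for the discretized uniform dynamics are given in~\cite{BBKKM}. We are not aware of a published worst-case time bound for~\eqref{dyn}.

From Facca et al.~\cite{FKKM} we take the idea of weighting logarithms by $c_i/d_i$. We also use their existence theorem~\cite[Theorem 4]{FKKM}: \emph{for every $x^0>0$, the dynamics~\eqref{dyn} has a unique solution on $[0,\infty)$, and this solution is positive.} We do not use their Lyapunov function $V$. The proof that $\dot V\le0$ applies $c^Tx\ge\opt$ to points that may be infeasible, and indeed, for $m=n=1$ and $A=b=c=d=1$, we have $V=2x-\ln x$ and $\dot V=(2-1/x)(1-x)>0$ on $(1/2,1)$. The existence theorem is not affected. If $F$ contains a positive point, then every $x^0>0$ is $\ell$-balanced for some $\ell$, and Theorem~\ref{upper} confirms their conclusions $\dist(x(t),F)\to0$ and $c^Tx(t)\to\opt$.

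\section{Invariants of the Dynamics}\label{invariants}

By rescaling time, we assume $\dmin=1$ from now on.

\begin{lemma}\label{lem:inv}
For every $z\in\ker A$ and every $t\ge0$,
\begin{equation}\label{kkt}
\sum_iz_ic_i\frac{q_i}{x_i}=0
\end{equation}
and
\begin{equation}\label{inv}
\sum_iz_ic_i\Big(t+\frac1{d_i}\ln\frac{x_i(t)}{x_i^0}\Big)=0 .
\end{equation}
\end{lemma}
\begin{proof}
Equation~\eqref{kkt} is the optimality condition for $q$. The bracket in~\eqref{inv} vanishes at $t=0$ and has derivative $q_i/x_i$.
\end{proof}

\begin{lemma}\label{lem:avg}
If $x^0\in F$, then $A\bar q(t)=b$ and $\bar q(t)>0$ for all $t$.
\end{lemma}
\begin{proof}
The first claim follows from $Ax^0=Aq=b$. Let $u=\bar q_i-x_i/d_i$. Then $u(0)\ge0$ and $\dot u=x_i-\bar q_i\ge-u$. Hence $u\ge0$ at all times.
\end{proof}

For a continuous function $\zeta(t)$, let $\zeta^{[d]}$ be the solution of $\dot u=d(\zeta-u)$ with $u(0)=0$. It depends linearly on $\zeta$, and
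\begin{equation}\label{filter}
x_i-x_i^0=(q_i-x_i^0)^{[d_i]},\qquad \bar q_i-x_i^0=(q_i-x_i^0)^{[1]} .
\end{equation}

\section{The Lyapunov Functions}\label{lyapunov}

In this section we prove the following theorem. All hidden constants are absolute.

\begin{theorem}[\textbf{Tracking}]\label{tracking}
Let $x^0$ be $\ell$-balanced and $T\ge8\ell$. There is a $y\in F$ with $c^Ty\le(1+4\ell/T)\opt$ such that, for every $d\ge1$,
\[
\sum_{i:\,d_i\le d}c_i|x_i(T)-y_i|=O\Big(\frac{\sqrt d\,\ell}{T}+\frac{d\ell^2}{T^2}\Big)\cdot\opt .
\]
\end{theorem}

The substitution $x_i\mapsto c_ix_i/\opt$ preserves the form of~\eqref{dyn}, so we assume $c=\one$ and $\opt=1$. With $R=e^\ell$, we have $x_i^0\ge1/R$ and $\one^Tx^0\le R$. Let $\tau=T+1$ and
\[
y=\argmin_{f\in F}\Big(\tau\one^Tf+\sum_i\frac{\varphi_i(f_i)}{d_i}\Big),\qquad\varphi_i(u)=u\ln\frac u{x_i^0}-u .
\]
The objective is coercive, $F$ contains the positive point $f^0$, and $\varphi_i'(0)=-\infty$. Hence $y$ exists, is positive, and satisfies
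\begin{equation}\label{yinv}
\sum_iz_i\Big(\tau+\frac1{d_i}\ln\frac{y_i}{x_i^0}\Big)=0\qquad\text{for all }z\in\ker A .
\end{equation}
Let $B(u,v)=u\ln(u/v)-u+v$. From $\ln a\ge1-1/a$ with $a=\sqrt{u/v}$, we obtain $B(u,v)\ge(\sqrt u-\sqrt v)^2$.

\begin{lemma}\label{lem:y}
We have $\one^Ty\le1+4\ell/\tau\le2$, $\ \ln(y_i/x_i^0)\le\ell+1$ for all $i$, and $\sum_iy_i\ln(x_i^0/y_i)/d_i\le2\ell+1$.
\end{lemma}
\begin{proof}
The inequality $B(y_i,x_i^0/R)\ge0$ says $-\varphi_i(y_i)\le\ell y_i+x_i^0/R$. An optimal solution $x^*$ has $x_i^*\le1$, and hence $\varphi_i(x_i^*)\le\ell x_i^*$. Comparing $y$ with $x^*$ gives $\tau(\one^Ty-1)\le\ell+\ell\one^Ty+1$. Thus $(\tau-\ell)(\one^Ty-1)\le3\ell$, which proves the first claim. The second follows from $y_i\le2$, and the third from the bound on $-\varphi_i(y_i)$.
\end{proof}

For $t\in[0,T]$, let $r=\tau-t\ge1$ and $\lambda_i=\ln(x_i/x_i^0)$, and define
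\[
K=\sum_i\frac{B(y_i,x_i)}{d_i},\quad W=\sum_i\frac{B(x_i,y_i)}{d_i^2},\quad P=\sum_i\frac{(q_i-x_i)^2}{x_i},\quad S=\sum_i\frac{x_i}{d_i},\quad\sigma=\one^T(q-y).
\]

\begin{lemma}\label{lem:deriv}
$\dot K=-\sigma-P$ and $\dot W\le r\sigma-K-W$.
\end{lemma}
\begin{proof}
Note that $q-y\in\ker A$. By~\eqref{kkt},
\[
\dot K=\sum_i(x_i-y_i)\Big(\frac{q_i}{x_i}-1\Big)=\sum_i(q_i-y_i)\Big(\frac{q_i}{x_i}-1\Big)-P=-\sigma-P .
\]
Further,
\[
\dot W=\sum_i\frac{q_i-y_i}{d_i}\ln\frac{x_i}{y_i}-\sum_i\frac{x_i-y_i}{d_i}\ln\frac{x_i}{y_i}.
\]
The first sum equals $r\sigma$ by~\eqref{inv} and~\eqref{yinv}. The second equals $\sum_i(B(y_i,x_i)+B(x_i,y_i))/d_i\ge K+W$.
\end{proof}

The unsigned term $\sigma$ cancels in the combination $Z=W+rK$:
\begin{equation}\label{Z}
\dot Z\le-W-2K .
\end{equation}
We first use $Z$ to obtain crude bounds, and then sharpen them by means of $W+K$.

\begin{lemma}\label{lem:crude}
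On $[0,T]$, we have $K\le2Re^{-t/2}+5T$. On $[T/2,T]$, we have $Z=O(r^2)$ and $S=O(r)$.
\end{lemma}
\begin{proof}
Let $E=\sum_iq_i^2/x_i$ and $J(t)=\int_0^tE\ge0$. By~\eqref{kkt}, $\sum_iy_iq_i/x_i=E$, and so
\begin{equation}\label{J}
\sum_iy_i\lambda_i/d_i=J-t\,\one^Ty .
\end{equation}
Since $y_i\lambda_i=y_i\ln(x_i/y_i)+y_i\ln(y_i/x_i^0)\le x_i+(\ell+1)y_i$, this gives $J\le S+2(t+\ell+1)$. On the other hand, $2q_i\le q_i^2/x_i+x_i$ implies $\dot S\le(E-S)/2$, and hence $S\le Re^{-t/2}+J/2$. Together, $S\le2Re^{-t/2}+2(t+\ell+1)$. By Lemma~\ref{lem:y} and~\eqref{J}, $K\le2(\ell+1)+2t+S$. This proves the first claim.

Next we bound $W(0)$. The numbers $a_i=\ln(x_i^0/y_i)+\ell+1$ are non-negative. By~\eqref{yinv} with $z=f^0-y$, Lemma~\ref{lem:y}, and $\rho\le\rho\one^Tf^0\le R$,
\[
W(0)\le2+\sum_i\frac{x_i^0a_i}{d_i}\le2+\rho\sum_i\frac{f_i^0a_i}{d_i}\le2+\rho\big((\tau+\ell+1)\one^Tf^0+2\ell+1\big)=O(RT).
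\]
Thus $Z(0)=O(RT^2)$. By~\eqref{Z}, $\dot Z\le-Z+\tau K$, and so $Z(t)\le e^{-t}Z(0)+\tau(4Re^{-t/2}+5T)$. Since $R\le e^{T/8}$, we obtain $Z(T/2)=O(T^2)$.

Inequality~\eqref{Z} also gives $\dot Z\le-2Z/(r+2)$, so $Z/(r+2)^2$ is non-increasing. Therefore $Z=O(r^2)$ and $K\le Z/r=O(r)$ on $[T/2,T]$. Finally, $x_i\le2(\sqrt{x_i}-\sqrt{y_i})^2+2y_i$ yields $S\le2K+4$.
\end{proof}

\begin{lemma}\label{lem:sharp}
On $[3T/4,T]$, we have $K=O(\ell^2r^4/T^2)$.
\end{lemma}
\begin{proof}
Let $t\in[T/2,T]$. We claim that
\begin{equation}\label{moments}
\sum_{i:\,\lambda_i<0}\frac{x_i\lambda_i^2}{d_i}=O(\ell^2r)\qquad\text{and}\qquad\sum_i\frac{x_i\lambda_i^2}{d_i^2}=O(\ell^2r^2).
\end{equation}
If $-2\ell\le\lambda_i<0$, then $x_i\lambda_i^2\le4\ell^2x_i$. If $\lambda_i<-2\ell$, then $x_i\lambda_i^2\le4\ell^2x_i^0/R^2$, because $u^2e^{-u}$ decreases for $u\ge2$. So the first sum is at most $4\ell^2(S+1)$. If $\lambda_i\ge0$, then $x_i\le d_iS$ gives $\lambda_i\le\ell+\ln d_i+\ln(1+S)$, and hence $\lambda_i^2/d_i=O(\ell^2r)$. Since $S=O(r)$, the claim follows.

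By~\eqref{inv} with $z=q-y$,
\[
t\sigma=\sum_i\frac{(x_i-q_i)\lambda_i}{d_i}+\sum_i\frac{(y_i-x_i)\lambda_i}{d_i}.
\]
By Cauchy--Schwarz and~\eqref{moments}, the first sum is at most $O(\ell r)\sqrt P$. The product $(y_i-x_i)\lambda_i$ is positive in two cases only. If $x_i^0<x_i<y_i$, it is at most $2(\ell+1)\sqrt{y_i}\,|\sqrt{x_i}-\sqrt{y_i}|$. If $y_i<x_i<x_i^0$, it is at most $2|\lambda_i|\sqrt{x_i}\,|\sqrt{x_i}-\sqrt{y_i}|$. By Cauchy--Schwarz again, the second sum is at most $O(\ell r)\sqrt K$.

Let $Y=W+K$. Since $r\ge1$ and $t\ge T/2$, Lemma~\ref{lem:deriv} gives
\[
\dot Y\le(r-1)\sigma-K-W-P\le O\Big(\frac{\ell r^2}{T}\Big)(\sqrt P+\sqrt K)-K-W-P\le-\frac Y2+O\Big(\frac{\ell^2r^4}{T^2}\Big).
\]
We integrate from $T/2$, where $Y\le Z=O(T^2)$. For $t\ge3T/4$, this yields $Y=O(T^2e^{-T/8}+\ell^2r^4/T^2)=O(\ell^2r^4/T^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tracking}]
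At $t=T$ we have $r=1$ and $K=O(\ell^2/T^2)$. Summing $|x_i-y_i|\le2\sqrt{y_i}\,|\sqrt{x_i}-\sqrt{y_i}|+(\sqrt{x_i}-\sqrt{y_i})^2$ over all $i$ with $d_i\le d$ gives at most $2\sqrt{2dK}+dK$. The cost of $y$ is bounded by Lemma~\ref{lem:y}.
\end{proof}

\section{Putting the Upper Bound Together}\label{together}

The first item of Theorem~\ref{upper} follows from Theorem~\ref{tracking} with $d=\kappa$. In the second item, feasibility is Lemma~\ref{lem:avg}. For the cost, we keep the notation of Section~\ref{lyapunov}, use $\sigma\le-\dot K$, and integrate by parts:
\[
\one^T(\bar q(T)-y)\le Re^{-T}+\int_0^Te^{t-T}\sigma\,dt\le e^{-T}(R+K(0))+\int_0^Te^{t-T}K\,dt .
\]
We bound $K$ by Lemma~\ref{lem:crude} on $[0,3T/4]$ and by Lemma~\ref{lem:sharp} on $[3T/4,T]$. Since $R\le e^{T/8}$, the right-hand side is $O(\ell^2/T^2)$. Hence $\one^T\bar q(T)\le1+O(\ell/T)$, and Theorem~\ref{upper} is proved.

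\section{A Late Overshoot: An Example with Six Arcs}\label{example}

We prove Theorem~\ref{lower}. The network is a ring. Around a late time $T$, two slow arcs cause flow to shift from one fast arc to another at a small speed $\delta$. A very cheap slow arc has to stop this shift, but it reacts with a delay of order one, and by then the fast arcs have moved too far by about $\delta$. They are pulled back abruptly. Since they return at different speeds, both flow conservation and the cost are off by about $\delta$.

\paragraph{The instance.}
The number $\delta$ will be a constant multiple of $\epsilon$. In this section, $o(1)$ stands for a quantity that tends to zero, uniformly in $t$, as $\min(\kappa,\ell,1/\delta)\to\infty$, and we assume that this minimum is sufficiently large. Let
\[
g=\sqrt\kappa,\qquad L=\frac\ell2,\qquad T=\frac{Lg}\delta,\qquad\nu=\frac{4\delta}g,\qquad\eta=\frac\delta{\kappa\sqrt T}.
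\]
For $|u|\le1$ and $t\ge0$, let $\mu=\mu(u,t)$ be the unique solution of
\begin{equation}\label{mu}
e^{\mu-L}+e^{(1-\nu)\mu-\nu t}=1+e^{-L}+u/g ,
\end{equation}
and let $\gamma=\mu(0,T)/T$. Clearly $\mu\le L+1$. For $t\ge T/2$ we have $\nu t\ge2L$, so the second term in~\eqref{mu} is $o(1)$ and the first is $1+o(1)$. For such $t$ it follows that $\mu=L+o(1)$ and, by implicit differentiation,
\begin{equation}\label{muder}
\partial_u\mu=\frac{1+o(1)}g,\qquad\partial_t\mu=o(1)\,\frac\delta g,\qquad\gamma=(1+o(1))\frac\delta g .
\end{equation}
The network has nodes $p_1,\dots,p_4$ and the following arcs. The demands are $b=Ax^0$.
\[
\begin{array}{c|c|c|c|c}
i&\text{arc}&c_i&d_i&x_i^0\\\hline
1&p_1\to p_2&1&\kappa/2&1\\
2&p_1\to p_4&1+(1+\gamma)/g-\eta&\kappa&1\\
3&p_2\to p_3&1/g&1&ge^{-L}\\
4&p_2\to p_3&1/(g(1-\nu))&1&g\\
5&p_4\to p_3&\eta&1&1/\eta\\
6&p_3\to p_4&\eta&1&1/\eta
\end{array}
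\]
The solutions of $Af=b$ are the vectors that satisfy, for some $\xi\in\R$,
\[
f_1=1+\delta\xi,\qquad f_2=1-\delta\xi,\qquad f_3+f_4=g(1+e^{-L})+\delta\xi,\qquad f_6-f_5=\delta\xi .
\]
On $F$ we have $|\delta\xi|\le1$, and hence $\opt=3+o(1)$. Also $c^Tx^0=5+o(1)$ and $\min_ic_ix_i^0=e^{-\ell/2}$. So $x^0$ is feasible and $\ell$-balanced.

\paragraph{Reduction to scalar equations.}
Let $\xi(t)$ be the parameter of $q(t)$, and let $\alpha=\xi^{[\kappa/2]}$, $\beta=\xi^{[\kappa]}$, and $s=\xi^{[1]}$. By~\eqref{filter},
\[
x_1=1+\delta\alpha,\qquad x_2=1-\delta\beta,\qquad x_3+x_4=g(1+e^{-L})+\delta s,\qquad x_6-x_5=\delta s ,
\]
and $|\delta s|<1$ by Lemma~\ref{lem:avg}. Put
\[
v=\frac{2\alpha+\beta}3,\qquad w=\alpha-\beta=\frac{x_1+x_2-2}\delta .
\]
From now on, $t\ge T/2$. We apply Theorem~\ref{tracking} at time $t$, with $d=1$ and with $d=\kappa$. It gives a $y\in F$ such that $c^Ty-\opt$ and $\sum_{i\ge3}c_i|x_i-y_i|$ are $O(\delta/g)$, while $|x_1-y_1|+|x_2-y_2|=O(\delta)$. Every $f\in F$ has $f_1+f_2=2$, and $1\le c_2\le1+o(1)$. Hence, for an absolute constant $C_1$,
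\begin{equation}\label{w}
|w|\le C_1,\qquad c^Tx-\opt=\delta(w+o(1)),\qquad\dist(x,F)\ge\delta|w| .
\end{equation}
It therefore suffices to prove the following lemma.

\begin{lemma}\label{lem:blip}
There is an absolute constant $w_0>0$ such that $w(t)>w_0$ for some $t\ge T$.
\end{lemma}

Indeed, let $\delta=8\epsilon/w_0$. At the time given by the lemma, both errors in~\eqref{w} are at least $4\epsilon>\epsilon\cdot\opt$. Since $T=w_0\sqrt\kappa\,\ell/(16\epsilon)$, Theorem~\ref{lower} follows.

\begin{proof}[Proof of Lemma~\ref{lem:blip}]
We apply~\eqref{inv} to three cycles. Arcs 5 and 6 give $x_5x_6=\eta^{-2}e^{-2t}$. Arcs 3 and 4 give $\ln(x_4/x_4^0)=(1-\nu)\ln(x_3/x_3^0)-\nu t$, and hence $\ln(x_3/x_3^0)=\mu(\delta s,t)$. Finally, $z=(1,-1,1,0,-1,0)$ gives, after multiplication by $\kappa/\delta$,
\[
H+\Lambda=\frac g\delta\big(\gamma t-\mu(\delta s,t)\big),\qquad\text{where}\quad H=\frac{2\ln x_1-c_2\ln x_2}\delta,\quad\Lambda=\frac1{\sqrt T}\ln\frac1{\eta x_5}.
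\]
By~\eqref{muder} and $\gamma T=\mu(0,T)$, this becomes
\begin{equation}\label{balance}
H+\Lambda+(1+o(1))\,s=(1+o(1))(t-T).
\end{equation}

Since $\alpha=v+w/3$ and $\beta=v-2w/3$, the term $H$ is an increasing function of $v$ for fixed $w$. For $|v|\le10$ and $|w|\le C_1$, it equals $3v+o(1)$. The term $\Lambda$ satisfies
\begin{equation}\label{wall}
\Lambda\ge0\ \text{ always},\qquad\Lambda\ge\sqrt T/2\ \text{ if }s\ge0,\qquad\Lambda=o(1)\ \text{ if }s\le-1/\kappa .
\end{equation}
To see this, note that $\min(x_5,x_6)\le e^{-t}/\eta$. Thus $\eta x_5\le e^{-t}+\eta\le1$ always, and $\eta x_5\le e^{-t}$ if $s\ge0$. If $s\le-1/\kappa$, then $x_5\ge\delta/\kappa$ and $1/(\eta x_5)\le\kappa^2\sqrt T/\delta^2\le T^5$.

We work with two combinations whose derivatives do not involve $\xi$:
\begin{align}
\psi&=s-\frac{4\alpha+\beta}{3\kappa}=s-\frac1\kappa\Big(\frac{5v}3+\frac{2w}9\Big),&\dot\psi&=v-s=\Big(1-\frac5{3\kappa}\Big)v-\psi+o(1),\label{psi}\\
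\omega&=2\alpha-\beta=v+\frac{4w}3,&\dot\omega&=-\kappa w=\frac{3\kappa}4(v-\omega).\label{omega}
\end{align}
Since $x_1+x_2\le3$, we have $|\alpha|,|\beta|\le2/\delta$, and so $|\psi|\le2/\delta\le T$.

\medskip\noindent\textbf{Step 1: the slow arcs lag behind.}
Let $\phi,u\in[-5,5]$. We claim that
\begin{equation}\label{U}
t\le T+u\ \text{ and }\ \psi\ge\phi\qquad\Longrightarrow\qquad\dot\psi\le\frac{u-\phi}3+\frac1{100}-\psi+o(1).
\end{equation}
Suppose $v>(u-\phi)/3+1/100$. Then $H\ge u-\phi+3/100-o(1)$ and $s\ge\phi-o(1)$. As $\Lambda\ge0$, this contradicts~\eqref{balance}. So $v\le(u-\phi)/3+1/100$, and~\eqref{psi} gives the claim.

Take $u=-5$ and $\phi=-1$. On $[T/2,T-5]$, we obtain $\dot\psi\le-5/4-\psi$ whenever $\psi\ge-1$. Hence $\psi$ is at most $-1$ after time $T/2+O(\ln T)$, and in particular $\psi(T-5)\le-1$.

Now let $\phi(u)=(2u-1)/11$ for $u\in[-5,2/5]$, so that $\phi(-5)=-1$. If $\psi(T+u)=\phi(u)$, then~\eqref{U} gives
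\[
\dot\psi\le\frac{3u+4}{33}+\frac1{100}+o(1)<\frac2{11}=\phi'(u).
\]
Thus $\psi(T+u)\le\phi(u)\le-1/55$ for all $u\in[-5,2/5]$.

\medskip\noindent\textbf{Step 2: the fast arcs move too far.}
Let $C_2=C_1+2$. If $t\ge T+1/3$ and $\psi\le-C_2/\kappa$, then $v\ge1/10$. Otherwise $s\le-1/\kappa$ by~\eqref{psi}, and by~\eqref{wall} the left side of~\eqref{balance} is at most $3/10+o(1)$, whereas the right side is at least $1/3-o(1)$.

Under the same conditions, $\dot\psi\ge1/11-\psi$. So there is a first time $t_1\ge T+1/3$ with $\psi(t_1)=-C_2/\kappa$, and $t_1=T+O(\ln T)$. By Step 1, $t_1>T+2/5$. Hence $v\ge1/10$ on the interval $[T+1/3,t_1]$, which has length at least $1/15$. At its left end, $\omega\ge-2C_1$. By~\eqref{omega},
\[
\omega(t_1)\ge\frac1{10}-(2C_1+1)e^{-\kappa/20}\ge\frac1{11}.
\]

\noindent\textbf{Step 3: the return is abrupt.}
Let $\Delta=40C_2$ and $w_0=1/(30(\Delta+2))$. Suppose that $w\le w_0$ on $[t_1,t_1+\Delta/\kappa]$. By~\eqref{omega}, on this interval,
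\[
v=\omega-\frac{4w}3\ge\frac1{11}-w_0(\Delta+2)\ge\frac1{20},
\]
and hence $H>0$. The right side of~\eqref{balance} is $O(\ln T)$, so~\eqref{wall} forces $s<0$ on the whole interval. Then $\dot\psi=v-s\ge1/20$, and at the right end of the interval $\psi\ge C_2/\kappa$. There,~\eqref{psi} gives $s\ge(C_2-C_1)/\kappa>0$, a contradiction.
\end{proof}

\section{Staying Away from the Feasible Region}\label{away}

We prove Theorem~\ref{persistent}. A pair of slow variables acts as a clock. It switches two fast parameters $\xi_0$ and $\xi_1$ between $0$ and $1$, so that one of them is always close to $1$. Feasibility requires $\xi_j\le0.8$. However, the slack variable of this constraint is slow. It sees only an average of $\xi_j$, which stays below $0.7$, and so it does not intervene.

\paragraph{The instance.}
In this section, $o(1)$ refers to $\min(\kappa,1/\epsilon)\to\infty$, uniformly in $t$. Let
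\[
\delta=100\epsilon,\quad U=\frac{\sqrt\kappa}\delta,\quad\eta=\frac1{U^2},\quad N=\frac U{(\ln U)^{2/3}},\quad T=\frac U{\ln U},\quad\gamma=\frac{100}N,
\]
and let $\mathcal K$ be the set of integers in $[\ln U,200T]$. We specify the affine space $\{f\mid Af=b\}$ by writing every variable as an affine function of free parameters. The point $x^0$ is obtained by setting all parameters to zero. The main parameters are $\theta$, $\xi_0$, and $\xi_1$. The first nine variables are as follows, where $j\in\{0,1\}$.
\[
\begin{array}{c|c|c}
\text{variables}&\text{costs}&\text{reactivity}\\\hline
1+\theta/N,\ \ 1-\theta/N&1-\gamma,\ \ 1+\gamma&1\\
1+\delta\xi_j,\ \ 1-\delta\xi_j&1,\ \ 1&\kappa\\
1-5\xi_j/4&\eta^2&1\\
U+\zeta\ \text{ (with a parameter $\zeta$ of its own)}&1&1
\end{array}
\]
Let $\phi$ be an affine function of the main parameters, with constant term $\phi^0$. A \emph{switch} for $\phi$ consists of the two variables $a+\phi-\phi^0+\zeta'$ and $1/a+\zeta'$. Here $\zeta'$ is a new parameter and $a>0$ solves $a-1/a=\phi^0$, so that the difference of the two variables is $\phi$. Both have reactivity $1$ and the same cost. For each $k\in\mathcal K$, with $j=k\bmod2$, we add switches of cost $\eta_k=10^4\eta/k$ for
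\[
\phi_k^+=\theta-k-\frac{\xi_j}{100}\qquad\text{and}\qquad\phi_k^-=\theta-k-1.2+\frac{\xi_j}{100}.
\]
The parametrization is injective, and there are at most $800T+9\le U$ variables. The initial values in the switches with index $k$ lie in $[1/(k+3),k+3]$, so all switches together have initial cost $O(\eta T)=o(1)$. It follows that $\opt=6+o(1)$, $c^Tx^0=U+6+o(1)$, and $\min_ic_ix_i^0\ge U^{-4}$. Thus $x^0$ is feasible and $5\ln U$-balanced, and hence $5\ln(\kappa/\epsilon)$-balanced.

\paragraph{The invariants.}
Let $\theta(t)$ and $\xi_j(t)$ be the parameters of $q(t)$, and put $\bar\theta=\theta^{[1]}$, $s_j=\xi_j^{[1]}$, and $\alpha_j=\xi_j^{[\kappa]}$. By~\eqref{filter}, the first three rows of the table have the values $1\pm\bar\theta/N$, $1\pm\delta\alpha_j$, and $1-5s_j/4$ in $x(t)$. In particular, $|\bar\theta|<N$. By~\eqref{inv}, the variable in the last row equals $Ue^{-t}$.

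The two variables of a switch have difference $\bar\phi=\phi(\bar\theta,s_0,s_1)$. By~\eqref{inv} for the direction of $\zeta'$, their product is $e^{-2t}$. So the first of them equals $\exp(h_t(\bar\phi)-t)$, where
\[
h_t(u)=\arsinh(e^tu/2).
\]
Its bracket in~\eqref{inv} is therefore $h_t(\bar\phi)-h_0(\phi^0)$. The function $h_t$ is odd and increasing. For $u>0$,
\begin{equation}\label{h}
t+\ln u\le h_t(u)\le t+\ln(1+u),\qquad0\le\partial_th_t(u)\le1,\qquad0\le\partial_uh_t(u)\le1/u .
\end{equation}

Let $[0,T']$ be the largest initial subinterval of $[0,T]$ on which $|s_0|,|s_1|\le0.7$. In the next two lemmas, all times lie in $[0,T']$.

\begin{lemma}\label{lem:clock}
We have $\bar\theta(t)=100t+o(1)(t+\ln U)$. If $t\le t'\le t+1$, then $\bar\theta(t')-\bar\theta(t)=100(t'-t)+o(1)$.
\end{lemma}
\begin{proof}
Equation~\eqref{inv} for the direction of $\theta$, multiplied by $N^2/2$, reads
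\begin{equation}\label{clock}
G(\bar\theta)=100t-\frac{N^2}2\Sigma(t),\qquad\Sigma(t)=\sum_{k,\pm}\eta_k\big(h_t(\bar\phi_k^\pm(t))-h_0(\bar\phi_k^\pm(0))\big),
\end{equation}
where $G(u)=\frac N2\big[(1-\gamma)\ln(1+u/N)-(1+\gamma)\ln(1-u/N)\big]$. The function $G$ is increasing, $G(0)=0$, and $G'=1+o(1)$ on $[-200T,200T]$, since $T/N=o(1)$. Moreover,
\[
\sum_k\eta_k=O(\eta\ln U)\qquad\text{and}\qquad N^2\eta\ln U=o(1).
\]
As $|\bar\phi_k^\pm|=O(N)$,~\eqref{h} gives $N^2\Sigma(t)=o(1)(t+\ln U)$. This proves the first claim. Since $k\ge\ln U$ for $k\in\mathcal K$, it implies
\begin{equation}\label{near}
100t=(1+o(1))k\qquad\text{whenever }k\in\mathcal K\text{ and }|\bar\theta(t)-k|\le300 .
\end{equation}

For the second claim, suppose first that $|\bar\theta(t')-\bar\theta(t)|\le101$. Then every $\bar\phi_k^\pm$ changes by at most $102$ between $t$ and $t'$. There are $O(1)$ indices $k$ with $|\bar\theta(t)-k|\le300$. By~\eqref{h} and~\eqref{near}, each contributes $O(\eta_k(t+1))=O(\eta)$ to $\Sigma(t')-\Sigma(t)$. For any other $k$, the argument of $h$ keeps its sign and has absolute value at least $100$, so the contribution is $O(\eta_k)$. Thus $N^2(\Sigma(t')-\Sigma(t))=o(1)$, and~\eqref{clock} gives the claimed estimate. In particular, $|\bar\theta(t')-\bar\theta(t)|<101$. By continuity in $t'$, the supposition therefore always holds.
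\end{proof}

Call $k\in\mathcal K$ \emph{active} if $\bar\theta\in[k-0.02,k+1.22]$, and \emph{fully active} if $\bar\theta\in[k+0.02,k+1.18]$. At most one index of each parity is active at any time, and none is active at time $0$.

\begin{lemma}\label{lem:follow}
We have $-o(1)\le\alpha_j\le1+o(1)$. If no index of parity $j$ is active, then $\alpha_j=o(1)$. If an index of parity $j$ is fully active, then $\alpha_j=1+o(1)$.
\end{lemma}
\begin{proof}
Let $\beta_k(t)=h_t(\bar\phi_k^+)-h_t(\bar\phi_k^-)$. It is positive, since $1\le\bar\phi_k^+-\bar\phi_k^-\le1.3$. We apply~\eqref{inv} to the direction of $\xi_j$ and divide by $2\eta=2\delta^2/\kappa$. The variable $1-5s_j/4$ lies in $[1/8,2]$ and hence contributes $O(\eta T)=o(1)$. We obtain
\begin{equation}\label{follow}
\frac{\artanh(\delta\alpha_j)}\delta=\sum_{k\in\mathcal K,\ k\equiv j\ (\mathrm{mod}\ 2)}\frac{50}k\big(\beta_k(t)-\beta_k(0)\big)+o(1).
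\end{equation}
If $k$ is not active, then $\bar\phi_k^+$ and $\bar\phi_k^-$ have the same sign and absolute value at least $0.01$. By~\eqref{h}, $\beta_k=O(1/(1+|\bar\theta-k|))$. By Cauchy--Schwarz, the sum of $\beta_k/k$ over the inactive indices is $O\big((\sum_{k\ge\ln U}k^{-2})^{1/2}\big)=o(1)$. This also covers all terms $\beta_k(0)$.

If $k$ is active, then $0<\beta_k\le2t+O(1)$. If it is fully active, then $\bar\phi_k^+\ge0.01$ and $\bar\phi_k^-\le-0.01$, so $\beta_k=2t+O(1)$. By~\eqref{near}, the three claims hold for the left side of~\eqref{follow}. Since $\delta=o(1)$, they hold for $\alpha_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{persistent}]
We first show $T'=T$. The derivative of $s_j-\alpha_j/\kappa$ is $\alpha_j-s_j$, and hence
\[
s_j(t)=\frac{\alpha_j(t)}\kappa+\Big(1-\frac1\kappa\Big)\int_0^te^{u-t}\alpha_j(u)\,du .
\]
By Lemma~\ref{lem:clock}, in any subinterval of $[0,T']$ of length at most $1/50$, indices of parity $j$ are active for a total time of at most $0.0124+o(1)$. We split the integral into intervals of length $1/50$, going backwards from $t$, and apply Lemma~\ref{lem:follow}. For $t\le T'$, this gives
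\[
-o(1)\le s_j(t)\le\frac{0.0124}{1-e^{-1/50}}+o(1)\le0.63+o(1).
\]
So $|s_j(T')|<0.7$ for both $j$, and therefore $T'=T$.

For $t\le\frac12\ln U$, we have $c^Tx(t)\ge Ue^{-t}\ge\sqrt U>2\,\opt$. For $\frac12\ln U\le t\le T$, Lemma~\ref{lem:clock} shows that $k=\lfloor\bar\theta-0.02\rfloor$ belongs to $\mathcal K$, and this index is fully active. For $j=k\bmod2$, the component $1+\delta\alpha_j$ of $x(t)$ is then at least $1+0.9\delta$. On $F$ we have $\xi_j\le0.8$, so the same component is at most $1+0.8\delta$. Thus
\[
\dist(x(t),F)\ge\delta/10=10\epsilon>\epsilon\cdot\opt .
\]
Hence $x(t)$ is not $\epsilon$-optimal for any $t\le T$, and $T\ge\sqrt\kappa/(100\epsilon\ln(\kappa/\epsilon))$.
\end{proof}

Both examples choose the instance and the reactivities together, depending on $\kappa$ and $\epsilon$. They do not decide whether the factor $\sqrt\kappa$ also occurs for shortest path problems, or for the particular choice $D=\diag(c)$ tested in~\cite{FKKM}.

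\end{document}
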